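# Online k-means Clustering with an Unknown Number of Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online k-means clustering, points arrive in an arbitrary order, and each one must be accepted or rejected as a center when it arrives. Bhaskara and Ruwanpathirana (2020) showed how to tolerate $z$ outliers in this model. Their algorithm is told $z$, and it discards $O(z)$ points. We ask what it costs not to know $z$, and determine the answer up to constant factors.

1. We give a deterministic algorithm whose centers are a $(2+\eta)$-approximation *for every $z$ at once*, with *exactly* $z$ points discarded. For fixed $\eta$ it keeps $O(k\log n\log\Delta)$ centers, where $\Delta$ is the aspect ratio. Given a bound $\xi$ on the optimum and an additive allowance $\epsilon\xi$, it keeps $O(k\log n\log(2/\epsilon))$ centers.

2. We prove that both products of logarithms are necessary for $k\ge2$. The lower bound holds for any constant approximation factor, either when $z$ is unknown and $O(z)$ points may be discarded, or when $z=\Theta(n)$ is known and must be met exactly.

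3. Meeting every budget exactly takes nearly linear memory. We give a sampling rule that stores little more than its centers and handles every $z$ with $(1+\delta)z$ discards.

## 1. Introduction

The k-means objective is sensitive to noise, since a few distant points can account for almost all of the cost. The standard remedy, introduced by Charikar et al. (2001), is to let the solution ignore $z$ points. Offline, constant factor approximations with $k$ centers and $z$ outliers are known (Krishnaswamy et al., 2018). Much faster algorithms exist if $(1+\delta)z$ points may be ignored (Grunau and Rozhoň, 2022).

These algorithms take $z$ as an input. Offline this is a mild requirement, because one can try several values and compare the results. It is a serious requirement when decisions are irrevocable, because the amount of noise must then be announced before any data has been seen.

**Online model.** Points of $\mathbb R^d$ arrive one at a time. A point can become a center only on arrival, and centers are never removed. More than $k$ centers are needed to compete with the best $k$ centers in hindsight, and the aim is to use as few as possible. This is also called the *no-substitution* model.

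Liberty et al. (2016) adapted the facility location algorithm of Meyerson (2001) to this setting. Moshkovitz (2021) and Bhattacharjee and Moshkovitz (2021) studied how the number of centers depends on the order and geometry of the input, allowing the algorithm to remember rejected points. These works do not consider outliers. If centers may be replaced, Guo et al. (2021) maintain a constant approximation with $O(z)$ outliers and few replacements. There too, the current budget is given to the algorithm.

The closest work is that of Bhaskara and Ruwanpathirana (2020). Given $z$, an estimate of $\log n$, and a bound $\xi$ on the optimal inlier cost, their algorithm keeps $O(\frac k\epsilon\log n)$ centers and marks $O(z)$ points as outliers. With constant probability it pays $O(1)\cdot\mathrm{OPT}+\epsilon\xi$ on the unmarked inliers (their Theorem 21). It works by capping the sampling probabilities at about $(k\log n)/z$, so the choice of centers depends directly on $z$. This suggests the following question.

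> How many centers must an online algorithm keep if the number of outliers is revealed only after the stream has ended?

### 1.1. Our results

Let $V$ be the multiset of the $n$ points seen so far. For $0\le z<n$, let $\mathrm{cost}_z(C)$ be the sum of the $n-z$ smallest values of $d^2(v,C)$ over $v\in V$. Let $\mathrm{OPT}_z$ be the minimum of $\mathrm{cost}_z$ over sets of at most $k$ points of $\mathbb R^d$.

**Theorem 1** *Let $k\ge1$, $\xi>0$ and $\epsilon,\eta\in(0,1]$ be given. There is a deterministic polynomial time online algorithm whose set of centers $C$ satisfies the following at all times.*

1. *For every $z$ with $\mathrm{OPT}_z\le\xi$, we have $\mathrm{cost}_z(C)\le(2+\eta)\,\mathrm{OPT}_z+\epsilon\xi$.*
2. *$|C|=O\big(\eta^{-6}\,k\log(2+n/k)\log(2/\epsilon)\big)$.*

Compared with the guarantee of Bhaskara and Ruwanpathirana, this needs neither $z$ nor randomness, and it discards $z$ points in place of $O(z)$. It also reduces the dependence on $1/\epsilon$ from linear to logarithmic. The outliers may still be arbitrarily far away.

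The factor 2 cannot be improved with $o(n)$ centers. For $n$ orthonormal vectors we have $\mathrm{OPT}_0\le n-1$, while every nonempty $C\subseteq V$ costs $2(n-|C|)$.

We can also do without $\xi$. Let $\Delta$ be the ratio of the largest to the smallest nonzero distance in $V$, with $\Delta=1$ if all points coincide.

**Theorem 2** *Given only $k\ge1$ and $\eta\in(0,1]$, a deterministic polynomial time online algorithm can ensure the following at all times.*

1. *For every $z$, we have $\mathrm{cost}_z(C)\le(2+\eta)\,\mathrm{OPT}_z$.*
2. *$|C|=O\big(\eta^{-6}\,k\log(2+n/k)\log(2\Delta)\big)$.*

**Small memory.** The algorithm of Bhaskara and Ruwanpathirana has two advantages over these: it forgets rejected points, and it marks outliers on arrival. The algorithms above store the stream, and the discarded points are those farthest from $C$ in hindsight. Appendix A shows that large memory is unavoidable if every budget is to be met exactly. With a little slack, we can forget rejected points and fix an outlier *score* for each point on arrival. The score of $u$ is its distance to $C$ just after the decision on $u$.

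**Theorem 3** *Let $\delta\in(0,1/10]$ and an integer $K\ge5k/\delta^2$ be given. There is a randomized online algorithm, storing only $C$ and $O(\delta^{-1}\log 2\Delta)$ counters, with the following properties on every fixed stream.*

1. *With probability $1-O(\delta^{-1}\log2\Delta)\,e^{-\delta K/16}$, for all $z$ simultaneously, the squared scores sum to at most $(2+10\delta)\,\mathrm{OPT}_z$ once the $\lceil(1+\delta)z\rceil$ largest are removed.*
2. *$\mathbb E|C|=O\big(\delta^{-1}K\log(2+n/K)\log(2\Delta)\big)$.*

**Lower bounds.** The earlier lower bounds of Moshkovitz (2021) and Bhaskara and Ruwanpathirana (2020) concern clustering without outliers, and do not give a product of two logarithms. We show that with outliers the product is necessary.

**Theorem 4** *Fix $\alpha,\beta\ge1$ and let $k\ge2$. A randomized online algorithm is given $k,n,\xi,\epsilon$ and one of the following tasks, on instances $(V,z)$ with $\mathrm{OPT}_z\le\xi$.*

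*(a) It is not told $z$, and must achieve $\mathrm{cost}_{\lfloor\beta z\rfloor}(C)\le\alpha\,\mathrm{OPT}_z+\epsilon\xi$. Put $N=n/k$.*

*(b) It is told $z\le n/2$, and must achieve $\mathrm{cost}_z(C)\le\alpha\,\mathrm{OPT}_z+\epsilon\xi$. Put $N=z/k$.*

*Suppose that on each instance, with probability at least $1/2$, it succeeds using at most $M$ centers. If $N$ is sufficiently large and $\log(2/\epsilon)\le N^{1/4}$, then*
$$M=\Omega_{\alpha,\beta}\big(k\log N\log(2/\epsilon)\big).$$
*For the purely multiplicative guarantee on streams of aspect ratio at most $\Delta$, where $\Delta\ge2$, the same statement holds with $\Delta$ in place of $1/\epsilon$.*

In this range, and for fixed $\eta$, Theorems 1 and 2 are therefore optimal up to constant factors. So is Theorem 3, for fixed $\delta$ and $k=\Omega(\log\log\Delta)$. Part (b) shows that one known budget $z=\Theta(n)$, if it must be met exactly, already requires as many centers as all budgets together.

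**Techniques and credit.** The deterministic algorithm runs many copies of one rule: keep a point if it has $m$ uncovered points within distance $\rho$, and stop after $O(k)$ centers. Rules based on dense uncovered balls appear in work on k-center with outliers (Charikar et al., 2001; McCutchen and Khuller, 2008) and on online facility location (Fotakis, 2008). Running capped copies over a grid of thresholds is familiar from streaming submodular maximization (Badanidiyuru et al., 2014).

The main observation is that a copy that runs out of centers has covered many of the optimum's *outliers*. These can be served in place of all the inliers that remain far from $C$. This exchange is related to the charging argument of Charikar et al. It never refers to the value of $z$, which is why we obtain exact budgets and independence of $z$ together.

## 2. Notation and outline

We write $d(v,S)=\min_{x\in S}\|v-x\|$, with $d(v,\emptyset)=\infty$. Points are counted with multiplicity, and balls are closed. In Sections 3–5 we assume $\eta\le1/10$ and put
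$$\lambda=1+\eta,\qquad\gamma=\sqrt{2\lambda}.$$
A *grid radius* is an integer power of $\lambda$. We use a standard packing bound, which goes back to Rankin (1955).

**Lemma 5** *A ball of radius $\rho/\gamma$ contains at most $\lambda/\eta$ points whose pairwise distances exceed $\rho$.*

**Proof** Let $x_1,\dots,x_q$ be such points, and let $c$ be the center of the ball. Then
$$q(q-1)\rho^2\le\sum_{a,b}\|x_a-x_b\|^2\le2q\sum_a\|x_a-c\|^2\le q^2\rho^2/\lambda .$$
Hence $\lambda(q-1)\le q$, which gives $q\le\lambda/\eta$. ■

### 2.1. Outline of the paper

Section 3 gives the deterministic algorithm for a single guess of the optimum, and contains the main argument. Section 4 proves Theorem 3. Section 5 combines guesses to prove Theorems 1 and 2, and Section 6 proves Theorem 4.

## 3. Online k-means for all outlier budgets

The algorithm is built from independent *cells*, each with its own set $S$ of centers. In this section and in Section 5, every cell has capacity
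$$K=2k+\lceil160k/\eta^5\rceil .$$

---

**Algorithm 1:** The cell $(\rho,m)$

**Input:** A stream of points, a radius $\rho$, and an integer $m\ge1$.

1. Initialize $S=\emptyset$.
2. When a point $u$ arrives and $|S|<K$:
   - Let $G(u)$ consist of the points $v$ seen so far, including $u$, with $\|v-u\|\le\rho$ and $d(v,S)>\lambda\rho$.
   - If $|G(u)|\ge m$, add $u$ to $S$.

---

**Description of the algorithm.** Let $g>0$ be a guess for the optimum, and put $f=\eta^3g/(20k)$. Let $m(\rho)$ be the smallest number in $\{1,2,4,\dots\}$ that exceeds $f/\rho^2$. Thus
$$m(\rho)>f/\rho^2\qquad\text{and}\qquad m(\rho)-1\le2f/\rho^2. \tag{1}$$
Let $\rho_0$ be the smallest grid radius with $\rho_0^2\ge\gamma^2g/k$. Note that $m(\rho_0)=1$.

The *row* of $g$ consists of the cells $(\rho,m(\rho))$ for all grid radii $\rho\le\rho_0$. We run them in parallel, and keep a point if any cell keeps it. A cell does nothing until $m$ points have arrived, so only finitely many are active at any time.

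**Theorem 6** *At all times, the row of $g$ satisfies the following.*

1. *If $C$ contains all the centers of the row, then $\mathrm{cost}_z(C)\le(2+13\eta)\,\mathrm{OPT}_z+\eta g$ for every $z$ with $\mathrm{OPT}_z\le g$.*
2. *The row has kept $O(\eta^{-6}k\log(2+n/k))$ centers.*

### 3.1. Analysis of a single cell

Call a cell *full* if $|S|=K$. For $s\in S$, the *group* of $s$ is the set $G(s)$ computed when $s$ arrived.

**Lemma 7** *Points in different groups of a cell are more than $\eta\rho$ apart. In particular $|S|\le n/m$, and a ball of radius $\eta\rho/2$ meets at most one group.*

**Proof** Suppose $s$ was kept before $s'$, and let $v\in G(s)$ and $v'\in G(s')$. Then $\|v-s\|\le\rho$ and $\|v'-s\|>\lambda\rho$, so $\|v-v'\|>\eta\rho$. ■

**Lemma 8** *If a cell is not full, then every ball of radius $\rho/\gamma$ contains at most $(\lambda/\eta)(m-1)$ points $v\in V$ with $d(v,S)>\lambda\rho$.*

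**Proof** Let $U$ be the set of these points, and consider $u\in U$. The cell had room for $u$ and rejected it, so $|G(u)|\le m-1$. Since $S$ only grows, $G(u)$ includes every point of $U$ that arrived no later than $u$ and lies within distance $\rho$ of it.

Repeatedly select the latest remaining point of $U$, and delete it together with all remaining points within distance $\rho$ of it. Each step deletes at most $m-1$ points. The selected points are pairwise more than $\rho$ apart, so by Lemma 5 there are at most $\lambda/\eta$ steps. ■

### 3.2. Analysis of a row

Fix a time and a budget $z$ with $\mathrm{OPT}_z\le g$. Let $C^*$ be an optimal set of centers, and let $V_{\rm in}$ be its $n-z$ inliers.

At most $k$ inliers have $d^2(v,C^*)>g/k$. Add them to $C^*$ to obtain a set $Q$, and write $a_v=d(v,Q)$. Then
$$|Q|\le2k,\qquad\sum_{v\in V_{\rm in}}a_v^2\le\mathrm{OPT}_z\le g,\qquad a_v\le\rho_0/\gamma\ \text{ for all }v\in V_{\rm in}. \tag{2}$$

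Let $\tau$ be the smallest radius of a full cell in the row. If no cell is full, let $\tau=\lambda\rho_0$. In either case, every grid radius $\rho<\tau$ belongs to a cell of the row that is not full. For each such $\rho$ and each $q\in Q$, Lemma 8 and (1) give
$$\big|\{v\in V:\ \|v-q\|\le\rho/\gamma,\ d(v,C)>\lambda\rho\}\big|\le\frac{2\lambda f}{\eta\rho^2}. \tag{3}$$

Define the truncated distance $w(x)=\min(d(x,C),\tau)$. The next lemma says that we may truncate distances at $\tau$ without discarding any additional points.

**Lemma 9** *$\mathrm{cost}_z(C)\le\sum_{v\in V_{\rm in}}w(v)^2$.*

**Proof** If no cell is full, apply Lemma 8 to the cell $(\rho_0,1)$. By (2), every inlier is within $\lambda\rho_0=\tau$ of $C$, and the claim follows. So assume that the cell of radius $\tau$ is full.

*Few inliers are farther than $\tau$ from $C$.* Put $\rho=\tau/\lambda$. By (2), at most $\gamma^2g/\rho^2$ inliers have $a_v>\rho/\gamma$. We count the others using (3). The number of inliers with $d(v,C)>\tau$ is therefore at most
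$$\frac{\gamma^2g}{\rho^2}+2k\cdot\frac{2\lambda f}{\eta\rho^2}=\lambda^3\Big(2+\frac{\eta^2}5\Big)\frac g{\tau^2}\le\frac{3g}{\tau^2}.$$

*Many outliers are within $\tau$ of $C$.* By Lemma 7, at least $K-2k$ groups of the full cell contain no point within $\eta\tau/2$ of $Q$. These groups are disjoint, so together they contain at least
$$(K-2k)\frac f{\tau^2}\ge\frac{8g}{\eta^2\tau^2}$$
points. Each of these points is within $\tau$ of $C$ and has $a_v>\eta\tau/2$. By (2), at most $4g/(\eta^2\tau^2)$ of them are inliers. Hence at least $4g/(\eta^2\tau^2)\ge3g/\tau^2$ of them are outliers.

We can thus replace each inlier farther than $\tau$ from $C$ by a distinct outlier within $\tau$ of $C$. This gives $n-z$ points whose total cost is at most $\sum_{v\in V_{\rm in}}w(v)^2$. ■

It remains to bound the truncated cost. Summing (3) over all radii would lose a factor of $\log n$. We avoid this by showing that each cluster needs only $O(1/\eta)$ radii.

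**Lemma 10** *$\sum_{v\in V_{\rm in}}w(v)^2\le2\lambda^5\,\mathrm{OPT}_z+\eta g$.*

**Proof** Call an inlier *bad* if $w(v)>\lambda^2\gamma a_v$. The other inliers contribute at most $\lambda^4\gamma^2\,\mathrm{OPT}_z=2\lambda^5\,\mathrm{OPT}_z$.

Assign each bad inlier to a nearest point of $Q$, and consider those assigned to a fixed $q$. The function $w$ is 1-Lipschitz, so each of them satisfies
$$|w(v)-w(q)|\le a_v<w(v)/\sqrt2 .$$
Consequently
$$\frac{w(q)}{1+1/\sqrt2}<w(v)<\frac{w(q)}{1-1/\sqrt2}.$$
These values of $w(v)$ are thus positive and within a factor of 6 of one another. The intervals $(\lambda\rho,\lambda^2\rho]$, over grid radii $\rho$, partition $(0,\infty)$. Our values lie in at most $2+\log_\lambda6\le3/\eta$ of them.

Suppose $v$ is one of these points and $w(v)\in(\lambda\rho,\lambda^2\rho]$. Then $\rho<\tau$ and $d(v,C)>\lambda\rho$. Since $v$ is bad, we also have $\|v-q\|=a_v<\rho/\gamma$. By (3), the interval accounts for at most $2\lambda f/(\eta\rho^2)$ such points, and each contributes at most $\lambda^4\rho^2$.

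Summing over intervals and over $q$, the bad inliers contribute at most
$$2k\cdot\frac3\eta\cdot\frac{2\lambda^5f}\eta=\frac{12\lambda^5}{20}\,\eta g\le\eta g .$$
■

**Proof** [of Theorem 6] Part 1 follows from Lemmas 9 and 10, since $2\lambda^5\le2+13\eta$.

For part 2, let $\rho_j=\rho_0\lambda^{-j}$. We have $\rho_0^2<\lambda^2\gamma^2g/k\le3g/k$, so (1) gives $m(\rho_j)>\eta^3\lambda^{2j}/60$. By Lemma 7, the number of centers is at most
$$\sum_{j\ge0}\min\Big(K,\frac n{m(\rho_j)}\Big)\le K\sum_{j\ge0}\min\Big(1,\frac nk\lambda^{-2j}\Big)=O\Big(\frac K\eta\log\big(2+\tfrac nk\big)\Big).$$
■

## 4. Online clustering with small memory

In this section $\eta=\delta$, and $K$ is the parameter of Theorem 3.

---

**Algorithm 2:** Sampling by rank

**Input:** A stream of points, and parameters $K$ and $\delta$.

1. Initialize $C=\emptyset$.
2. When a point $u$ with $d(u,C)>0$ arrives:
   - Let $D(u)$ be $d(u,C)$ rounded up to a grid radius, with $D(u)=\infty$ for the first point.
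   - Let $r(u)$ count the points $v$ processed in this step so far, including $u$, with $D(v)\ge D(u)$.
   - Add $u$ to $C$ with probability $\min(1,K/r(u))$.

---

**Description of Algorithm 2.** The sampling probability depends on how many earlier points were at least as far away. One counter for each value of $D$ suffices to compute it. The rule resembles the offline method of Ding et al. (2019), which samples uniformly among the $(1+\delta)z$ farthest points. Here the running rank takes the place of $z$.

Let $X(s)$ be the number of points whose score exceeds $s$. Let $y(\rho)$ be the smallest number of points of $V$ left uncovered by $k$ balls of radius $\rho/\gamma$.

**Lemma 11** *For each grid radius $\rho$, we have $\Pr[X(\rho)>(1+\delta)y(\rho)]\le e^{-\delta K/16}$.*

**Proof** Write $y=y(\rho)$, and fix a union $A$ of $k$ balls that attains this minimum. Call $u$ *far* if $D(u)>\rho$. Then $X(\rho)$ is the number of rejected far points.

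The $j$th far point has rank at most $j$, so it is kept with probability at least $\min(1,K/j)$. The far points that are kept are pairwise more than $\rho$ apart. By Lemma 5, at most $\kappa=k\lambda/\delta$ of them lie in $A$.

Put $J=K+\lfloor(1+\delta)y\rfloor+1$. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and use $U_i$ as the coin for the $i$th far point in $A$. This is legitimate because whether a point is far is determined before its coin is used.

Suppose $X(\rho)>(1+\delta)y$. The first $K$ far points are always kept, so there are at least $J$ far points. At least $J-y$ of the first $J$ lie in $A$. Hence every $i\le J-y$ with $U_i\le K/J$ yields a kept far point in $A$, and there can be at most $\kappa$ such indices.

On the other hand, the number of indices $i\le J-y$ with $U_i\le K/J$ is binomial, with mean
$$\mu=K(J-y)/J\ge\delta K/2\ge2\kappa .$$
By the Chernoff bound, it is at most $\kappa$ with probability at most $e^{-\mu/8}\le e^{-\delta K/16}$. ■

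**Proof** [of Theorem 3] If $\rho$ is at least the diameter of $V$, then $X(\rho)=0$. Below the smallest nonzero distance, $X(\rho)$ is constant, and $y(\rho)$ can only grow as $\rho$ decreases. A union bound over $O(\delta^{-1}\log2\Delta)$ radii therefore shows that, with the stated probability, $X(\rho)\le(1+\delta)y(\rho)$ for all grid radii.

Assume this event. Fix $z$ and a corresponding optimal set $C^*$, and let $Y(s)=|\{v\in V:d(v,C^*)>s\}|$. Rounding $s$ down to the grid gives $X(s)\le(1+\delta)Y(s/(\lambda\gamma))$ for all $s>0$. The sum of the remaining squared scores is
$$\int_0^\infty\big(X(s)-\lceil(1+\delta)z\rceil\big)_+\,2s\,ds\ \le\ (1+\delta)\int_0^\infty\Big(Y\big(\tfrac s{\lambda\gamma}\big)-z\Big)_+2s\,ds\ =\ 2\lambda^4\,\mathrm{OPT}_z .$$
Since $2\lambda^4\le2+10\delta$, this proves part 1.

For part 2, note that $D$ has $O(\delta^{-1}\log2\Delta)$ possible values. The $j$th point to receive a given value has rank at least $j$. Each value therefore contributes at most $\sum_{j\le n}\min(1,K/j)=O(K\log(2+n/K))$ centers in expectation. ■

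## 5. Removing the guess for the optimum

Theorem 6 applies to any superset of the centers of a row, so we may run several rows side by side. In both proofs below, running the algorithm with $\eta/15$ in place of $\eta$ gives the stated factor.

**Proof** [of Theorem 1] Run the rows of $g=\xi2^{-i}$ for $0\le i\le\lceil\log_2(1/\epsilon)\rceil$. The bound on $|C|$ follows from Theorem 6. Each row has $O(\eta^{-1}\log(n/\eta))$ active cells, so the running time is polynomial.

Suppose $\mathrm{OPT}_z\le\xi$, and take the smallest of these guesses with $g\ge\mathrm{OPT}_z$. Then $g\le\max(2\,\mathrm{OPT}_z,\epsilon\xi)$. Theorem 6 gives $\mathrm{cost}_z(C)\le(2+15\eta)\,\mathrm{OPT}_z+\epsilon\xi$. ■

**Proof** [of Theorem 2] Run the cell $(\rho,m)$ for every grid radius $\rho$ and every $m\in\{1,2,4,\dots\}$. The capacity $K$ does not depend on $g$, so this family contains the row of every $g>0$. Letting $g$ decrease to $\mathrm{OPT}_z$ in Theorem 6 gives $\mathrm{cost}_z(C)\le(2+14\eta)\,\mathrm{OPT}_z$. This includes the case $\mathrm{OPT}_z=0$.

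The family is infinite, but it has few distinct executions on the current stream. Fix $m$.

- All cells with $\rho\ge\mathrm{diam}(V)$ behave alike. They keep the $m$th point and no other.
- All cells with $\lambda\rho$ below the smallest nonzero distance behave alike. Their tests depend only on which points coincide.

There are thus $O(\eta^{-1}\log2\Delta)$ distinct executions for each $m$. When a point arrives, we can simulate all of them on the stored stream in polynomial time. By Lemma 7,
$$|C|\le O(\eta^{-1}\log2\Delta)\sum_{i\ge0}\min(K,n2^{-i})=O\big(\eta^{-6}k\log(2+n/k)\log2\Delta\big).$$
■

## 6. Lower bounds on the number of centers

We construct a stream with one stage for each combination of a cluster size and a cluster cost. We order the stages so that all earlier points can be split into two parts. One is small enough to discard, and the other is cheap enough to serve from the origin. Every stage then forces new centers.

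**Proof** [of Theorem 4] Let $b=64\lceil\max(\alpha,\beta)\rceil$ and $h=k-1$. By rescaling space, assume that $\epsilon\xi=h/16$. Define
$$P=\big\{(i,j)\in\mathbb Z^2:\ N^{1/3}\le b^i\le N^{1/2},\ \ 1\le b^j\le1/\epsilon\big\}.$$
For large $N$ we have $|P|=\Theta_{\alpha,\beta}(\log N\log(2/\epsilon))$ and $|P|\le N^{1/3}/2$. Suppose for a contradiction that $M\le h|P|/8$. We may assume that the algorithm stops keeping points after its $M$th center, since this does not affect a run that uses at most $M$ centers.

*The stream.* Stage $(i,j)\in P$ consists of $h$ blocks. Each block has $b^i$ copies of the point $b^{(j-i)/2}e$, where $e$ is a standard basis vector not used before. The stage has $hb^i$ points, and their squared norms sum to $hb^j$.

Let $\sigma$ be the stream that presents the stages in nondecreasing order of $i+j$. Its length is at most $h|P|N^{1/2}\le kN/2$.

*A good solution after each stage.* Consider the prefix of $\sigma$ that ends with stage $(i,j)$. Place one center at the origin and one on each of the $h$ newest blocks. Every earlier stage has the form $(i-x,j-y)$ with $x+y\ge0$ and $(x,y)\ne(0,0)$.

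- If $x\ge y$, discard the stage. In this case $x\ge1$ and $|y|\le x$.
- If $x<y$, serve the stage from the origin. In this case $y\ge1$ and $|x|\le y$.

We have $\sum_{t\ge1}(2t+1)b^{-t}\le4/b$. So the number $z_0$ of discarded points and the cost $W$ of this solution satisfy
$$z_0\le4hb^{i-1}\le\frac{hb^i}{16\beta},\qquad W\le4hb^{j-1}\le\frac{hb^j}{16\alpha}. \tag{4}$$

*Completing the instance.* For task (a), take $z=z_0$. For task (b), append $z-z_0$ single points of norm $b^{(j-i)/2}$ along new basis vectors, and discard these too. In both cases, finish with enough copies of the origin to reach length $n$.

By (4), we have $\mathrm{OPT}_z\le W\le h/(16\epsilon)=\xi$, so the instance is valid. A successful run pays at most
$$\alpha W+\epsilon\xi\le hb^j/8 .$$

*The stage forces centers.* Suppose at least $h/2$ of the newest blocks contain no center. By orthogonality, their points have squared distance at least $b^{j-i}$ from $C$. There are at least $hb^i/2$ such points. In task (b), the same distance bound holds for at least $z-z_0-M$ of the appended single points.

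Now use (4), together with $M\le hN^{1/3}/16\le hb^i/16$. In either task, at least $3hb^i/8$ of these distant points remain after the permitted discards. They cost at least $3hb^j/8$, so the run fails.

Hence, with probability at least $1/2$, the algorithm keeps more than $h/2$ centers during stage $(i,j)$. The completed instance agrees with $\sigma$ up to the end of this stage, and the parameters given to the algorithm are the same for all stages. The same conclusion therefore holds when the input is $\sigma$, padded with copies of the origin. Summing over stages, the expected number of centers on that input is at least $h|P|/4>M$, a contradiction.

*Bounded aspect ratio.* Replace the condition on $j$ in the definition of $P$ by $1\le b^{j-i}\le\Delta^2/2$. All nonzero distances then lie in $[1,\Delta]$, and $|P|=\Theta_{\alpha,\beta}(\log N\log2\Delta)$. The argument is unchanged, except that there is no additive term and no promise about $\xi$ to verify. ■

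## Appendix A. Exact budgets require large memory

An algorithm that meets every budget exactly must find a small cluster hidden among isolated points. Grunau and Rozhoň (2022) discuss the same obstacle for distance queries. For memory, it leads to a routine reduction from set disjointness.

**Proposition 12** *Let $k=1$, and consider streams of at most $2N$ points from $\{1,\dots,N\}$. Suppose that an online algorithm is not told $z$, and that for every stream and every $z$, with probability at least $2/3$, it keeps at most $M$ centers and achieves $\mathrm{cost}_z(C)\le\alpha\,\mathrm{OPT}_z$, where $\alpha$ is finite. Then its state, including $C$, requires $\Omega(N/M^2)-O(\log N)$ bits.*

**Proof** We use the following theorem of Gronemeier (2009). Suppose $t$ players hold subsets of $\{1,\dots,N\}$. The sets are promised either to be pairwise disjoint, or to share one common element and be otherwise pairwise disjoint. Distinguishing the two cases with bounded error takes $\Omega(N/t)$ bits of communication in total.

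Let $t=M+1$. We may assume $t\le N$, as the claim is otherwise trivial. The players feed their sets to the algorithm in turn, passing on its $s$-bit state. The last player then announces up to $M$ centers that lie in her own set. The first player reports an intersection if any of them lies in his.

This never happens when the sets are disjoint. If there is a common element, then $\mathrm{OPT}_{n-t}=0$. A successful run for $z=n-t$ must keep that element, since otherwise at most $M<t$ points have zero cost. The protocol is therefore correct with probability at least $2/3$, and $ts+O(M\log N)=\Omega(N/t)$. ■
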